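# A sharp threshold for minimizing Bellman error in factored Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear value functions are a standard tool for factored Markov decision processes (MDPs), and Bellman error is the usual certificate of their quality. Patrascu *et al.* (2002) showed that minimizing this error is NP-hard, placed the problem in $\Sigma_2^p=\mathrm{NP}^{\text{co-NP}}$, and conjectured that it is complete for this class. Two questions arise: *Is the conjecture true?* and *How close to the minimum can one get with an NP oracle?* We first prove the conjecture, even for two actions, the singleton basis, and MDPs made of constant-size components. We then answer the second question exactly for bases that contain the constant function. With $\ell\ge2$ actions and discount $\gamma$, the minimum can be approximated within the factor $(1-\gamma/\ell)/(1-\gamma)$ in polynomial time with an NP oracle. For every fixed $\ell\ge 2$ and $\gamma\in(0,1)$, every smaller constant factor is $\Sigma_2^p$-hard.

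## 1 Introduction

A factored MDP describes an exponentially large control problem by a collection of small tables. Its optimal value function usually has no equally small description, so one settles for a linear combination of local basis functions (Koller & Parr 1999). The Bellman error of such a combination bounds both its distance from the optimal value function and the loss of its greedy policy. It is therefore natural to seek the weights with least Bellman error.

Several parts of this problem have been studied. Koller and Parr (2000) and Guestrin *et al.* (2003) evaluate Bellman error using cost networks when the greedy policy is a short decision list. Patrascu *et al.* (2002) show that evaluation is co-NP-complete in general. Their Theorem 2 states that minimization is NP-hard and lies in $\Sigma_2^p$, and they conjecture $\Sigma_2^p$-completeness. Petrik and Zilberstein (2011) solve the minimization by bilinear programming, and show that it is NP-hard even for an explicitly listed state space. More recently, Lee and Yang (2026) have studied stationary points of the squared residual. To our knowledge, the conjecture has remained open.

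This paper proves the conjecture and identifies the approximation factor at which the second-level hardness ends:

$$\rho^*=\frac{1-\gamma/\ell}{1-\gamma}.$$

Exact minimization is $\Sigma_2^p$-complete even on instances where approximate linear programming runs in polynomial time (Theorem 1). Every constant factor below $\rho^*$ is $\Sigma_2^p$-hard, even for deterministic MDPs with tables of constant size (Theorem 2). The factor $\rho^*$ itself is attained by constraint generation with an NP oracle, provided the basis contains the constant function (Theorem 3).

## 2 Background

We consider states $\mathbf s\in\{0,1\}^n$, a set of $\ell\ge2$ actions, and a rational discount $\gamma\in(0,1)$. For a function $v$ on states, define

$$(B^av)(\mathbf s)=R(\mathbf s,a)+\gamma\sum_{\mathbf s'}P(\mathbf s'|\mathbf s,a)v(\mathbf s'),\qquad B^*v=\max_aB^av .$$

The operator $B^*$ is monotone and satisfies $B^*(v+c)=B^*v+\gamma c$ for constants $c$. Its iterates converge to the optimal value function $V^*$.

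### 2.1 Factored MDPs and linear approximators

We use the model of Patrascu *et al.* (2002). For each action, the reward is a sum of local terms. The next-state variables are conditionally independent, and each depends on a set of parents in the current state. The approximators are $v_{\mathbf w}=\sum_{j=1}^kw_jb_j$.

Reward terms, transition probabilities and basis functions $b_j$ are given as tables of rationals written in binary. The *scope* of a table is the set of variables it reads. The *singleton basis* consists of the constant $1$ and all the individual state variables.

Write $q_{\mathbf w}(\mathbf s,a)=(B^av_{\mathbf w})(\mathbf s)$. For given $\mathbf s$ and $a$, this is an affine function of $\mathbf w$ whose coefficients can be computed in polynomial time.

### 2.2 Approximate linear programming

For $\delta\ge0$, let

$$K_\delta=\{\mathbf w:\ v_{\mathbf w}(\mathbf s)-q_{\mathbf w}(\mathbf s,a)\ge-\delta\ \text{ for all }\mathbf s,a\}.$$

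Approximate linear programming (ALP) minimizes $\sum_{\mathbf s}v_{\mathbf w}(\mathbf s)$ over $K_0$. We handle such large programs with the ellipsoid method.

**Fact 1** (Grötschel, Lovász, & Schrijver 1988, Sections 6.2 and 6.4) Let a polyhedron in $\mathbb R^k$ be defined by inequalities of at most $\beta$ bits each.

(a) A finite minimum of a linear function over the polyhedron is attained at a point whose bit length is polynomial in $k$ and $\beta$.

(b) Suppose a routine, given a rational point, either confirms membership or returns a violated defining inequality. Then one can find a point of the polyhedron or report that it is empty, and can minimize a rational linear function over it. The number of steps and calls is polynomial in $k$, $\beta$ and the bit length of the objective.

An NP oracle can find a violated constraint of $K_\delta$ by prefix search. Hence linear optimization over $K_\delta$ takes polynomial time with an NP oracle.

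### 2.3 Approximation error

The *residual*, the *Bellman error* and the optimal error are

$$e_{\mathbf w}(\mathbf s)=\min_a\big(v_{\mathbf w}(\mathbf s)-q_{\mathbf w}(\mathbf s,a)\big),\qquad E(\mathbf w)=\max_{\mathbf s}|e_{\mathbf w}(\mathbf s)|,\qquad E^*=\inf_{\mathbf w}E(\mathbf w).$$

Iterating $B^*$ gives the standard pointwise bounds

$$e_{\mathbf w}\ge-\delta\ \Rightarrow\ v_{\mathbf w}\ge V^*-\tfrac{\delta}{1-\gamma},\qquad e_{\mathbf w}\le\delta\ \Rightarrow\ v_{\mathbf w}\le V^*+\tfrac{\delta}{1-\gamma}.\tag{1}$$

Adding $c$ to $v_{\mathbf w}$ adds $(1-\gamma)c$ to its residual. Thus, when the basis contains the constant function,

$$E^*=\tfrac12\inf_{\mathbf w}\operatorname{sp}(e_{\mathbf w}),\qquad\text{where }\operatorname{sp}(e)=\max e-\min e.\tag{2}$$

**Lemma 1** The value $E^*$ is attained at a rational $\mathbf w$ of polynomial bit length, and $E^*$ has polynomial bit length.

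*Proof.* For each deterministic policy $\pi$, consider the linear program in $(\mathbf w,\delta)$ that minimizes $\delta\ge0$ subject to $\mathbf w\in K_\delta$ and $v_{\mathbf w}(\mathbf s)-q_{\mathbf w}(\mathbf s,\pi(\mathbf s))\le\delta$ for all $\mathbf s$. A pair is feasible for some $\pi$ exactly when $E(\mathbf w)\le\delta$. There are finitely many policies, and Fact 1(a) applies to each program. ∎

## 3 Minimizing Bellman error

Both of our reductions start from a Boolean circuit $\varphi(x,y)$ with $x\in\{\pm1\}^p$ and $p\ge1$. Say that $y$ *refutes* $x$ if $\varphi(x,y)=0$. Deciding whether some $x$ has no refutation is $\Sigma_2^p$-complete (Stockmeyer 1976).

The first reduction stores $x$ in the weights. As in Petrik and Zilberstein (2011), the maximum over actions supplies a disjunction. Here it also lets the rewards check a refutation stored in the state.

**Theorem 1** Deciding whether $E^*<\delta$ is $\Sigma_2^p$-complete. For every fixed rational $\gamma\in(0,1)$, hardness holds with two actions and the singleton basis. It holds even when the variables split into blocks of at most nine, with every reward term and transition table confined to one block.

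*Proof.* For membership, guess the weights supplied by Lemma 1 and check all states with a co-NP oracle.

For hardness, we first use a basis that omits some variables. The state consists of *main* bits $s_1,\dots,s_p$ and some *auxiliary* bits. The auxiliary bits include $h^+_{i,a}$ and $h^-_{i,a}$ for $i\le p$ and $a\in\{1,2\}$, a bit $t$, and a string $y$. Build a NAND circuit that reads these bits and accepts exactly when all $s_i=0$ and one of the following holds:

- **(A)** $t=1$, and for some $i$ the nonzero $h$-bits are exactly $h^+_{i,1}$ and $h^-_{i,2}$.
- **(B)** $t=0$, and there is a $\xi\in\{\pm1\}^p$, refuted by $y$, such that $h^+_{i,a}=[\xi_i=1]$ and $h^-_{i,a}=[\xi_i=-1]$ for all $i,a$.

Give each gate two more auxiliary bits, a value $g$ and a slack $g'$. If its input bits are $g_1,g_2$, then the equation $g_1+g_2+2g+g'=3$ can be solved for $g'$ exactly when $g=\mathrm{NAND}(g_1,g_2)$. Add the equation $g_{\rm out}=1$ for the output gate.

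As in the usual subset-sum reduction (Karp 1972), multiply the $j$th equation by $4^j$ and add. This gives one equation $\Lambda(\mathbf s)=T$, where $\Lambda$ is an integer linear form. The two sides of each original equation differ by at most $3$, so $\Lambda=T$ holds exactly when all the equations do. Call such states *valid*. The circuit inputs that occur in valid states are precisely the accepted ones. Each left side lies between zero and twice its right side, so $|\Lambda-T|\le T$ at every state.

Under action $a$, the next value of $s_i$ is $1$ with probability $(1-h^+_{i,a}+h^-_{i,a})/2$. Every auxiliary bit is replaced by a fair coin flip. With $M=(4/\gamma+2)p$, the reward is

$$R(\mathbf s,a)=-\sum_i\Big(\tfrac2\gamma s_i+h^+_{i,a}+h^-_{i,a}\Big)-(2p-2)t-(-1)^aM(\Lambda-T).$$

Take the basis $1,s_1,\dots,s_p$. Write $v_{\mathbf w}=w_0+\frac2\gamma\sum_iu_is_i$ and $c=(1-\gamma)w_0-\sum_iu_i$. Then

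$$v_{\mathbf w}(\mathbf s)-q_{\mathbf w}(\mathbf s,a)=c+F_a+(-1)^aM(\Lambda-T),$$

where

$$F_a=\sum_i\Big(\tfrac2\gamma(1+u_i)s_i+(1+u_i)h^+_{i,a}+(1-u_i)h^-_{i,a}\Big)+(2p-2)t .$$

In particular, for every choice of weights,

$$e_{\mathbf w}(\mathbf s)-c=\begin{cases}-MT&\text{at the all-zero state},\\ 2p-1-|u_i|&\text{at a valid state of type (A)},\\ p+\xi\cdot u&\text{at a valid state of type (B)}.\end{cases}\tag{3}$$

Put $S=MT+2p-2$.

Suppose that $x$ has no refutation, and set $u=x$. Then $0\le F_a\le M+2p-2$, so $e_{\mathbf w}\ge c-MT$ everywhere. At an invalid state, one action has $(-1)^aM(\Lambda-T)\le-M$, which gives $e_{\mathbf w}\le c+2p-2$. At valid states the same bound follows from (3), since a refuted $\xi$ differs from $x$ and hence $\xi\cdot x\le p-2$. Thus $\operatorname{sp}(e_{\mathbf w})\le S$.

Suppose instead that every $x$ has a refutation, and let $u$ be arbitrary. If some $|u_i|\le\frac{p-1}{p+1}$, then a state of type (A) has

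$$e_{\mathbf w}-c\ge2p-2+\tfrac2{p+1}.$$

Otherwise take a state of type (B) with $\xi=\operatorname{sign}(u)$. There,

$$e_{\mathbf w}-c\ge p+p\,\tfrac{p-1}{p+1}=2p-2+\tfrac2{p+1}.$$

Comparing with the all-zero state gives $\operatorname{sp}(e_{\mathbf w})\ge S+\frac2{p+1}$. By (2), some $x$ has no refutation exactly when $E^*<\frac S2+\frac1{p+1}$.

It remains to pass to the full singleton basis. Represent each auxiliary bit as the XOR of two state variables, its *shares*, and replace every share by a fair coin flip at each step. Any function spanned by the singleton basis has the form

$$v=\bar v+\sum_j\eta_j\big(\text{share}_j-\tfrac12\big),$$

where $\bar v$ is spanned by $1,s_1,\dots,s_p$. We have $B^*v=B^*\bar v$, and this function depends only on the main bits and the XORs. Flipping all shares preserves the XORs and negates the displayed sum. Each value of the residual of $\bar v$ is therefore an average of two values of the residual of $v$. So the additional basis functions do not change $E^*$.

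Finally, the reward is affine in the main and auxiliary bits. We can therefore put $s_i$ in one block with the eight shares of the bits $h^\pm_{i,a}$, and put each remaining pair of shares in a block of its own. ∎

## 4 Approximating the minimum

Theorem 1 uses large rewards and leaves an exponentially small relative gap. A different construction gives a constant gap, which Section 5 shows to be optimal.

**Theorem 2** Fix $\ell\ge2$, a rational $\gamma\in(0,1)$, and $1\le\rho<\rho^*$. Put $\delta=(1-\gamma)/2$ and $d=\lceil\gamma/(1-\gamma)\rceil$. It is $\Sigma_2^p$-hard to distinguish $E^*\le\delta$ from $E^*>\rho\delta$ for MDPs with $\ell$ actions and discount $\gamma$. This holds even when:

- transitions are deterministic, with at most four parents per variable;
- the basis contains the constant function;
- every reward term and basis function reads at most $2d+3+\lceil\log_2\ell\rceil$ variables.

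The weights will encode a codeword over the action set $\mathbb Z_\ell$. One family of states requires each position to have a symbol of high value. Another family bounds the average value of any word whose nearby codewords have all been refuted.

Codes have been used in a related way to recover NP witnesses from partial information (Kumar & Sivakumar 1999), and dispersers have been used to prove second-level inapproximability (Umans 1999). The additional difficulty here is to control the residual at *every* state, using only small tables and $\ell$ actions.

### 4.1 Encoding assignments

Let $\operatorname{agr}(\sigma,\sigma')$ be the fraction of positions at which two words agree. We use the following result.

**Fact 2** (Guruswami & Sudan 1999) Given $n'$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, one can list all polynomials of degree at most $p$ whose graphs contain more than $\sqrt{pn'}$ of the points. The time is polynomial in $n'$, $p$ and $|\mathbb F|$.

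The next lemma is the familiar concatenation of Reed–Solomon and Hadamard codes (see Sudan, Trevisan, & Vadhan 2001). We include a proof because $\ell$ need not be a prime power.

**Lemma 2** Fix $\ell\ge2$ and a rational $\epsilon\in(0,1/2)$. There is a polynomial-time map $C:\{\pm1\}^p\to\mathbb Z_\ell^m$, with $m$ polynomial in $p$, such that for every $\sigma\in\mathbb Z_\ell^m$ the set

$$\operatorname{List}(\sigma)=\{x:\operatorname{agr}(C(x),\sigma)>1/\ell+\epsilon\}$$

can be computed in polynomial time.

*Proof.* Let $Q=2^\nu$ be the least power of two with $Q\ge16p/\epsilon^4$. Identify $\mathbb F_Q$ with $\{0,1\}^\nu$, and give each $\beta\in\mathbb F_Q$ the inner word $I_\beta=(\beta\cdot r\bmod\ell)_{r\in\mathbb Z_\ell^\nu}$. If $\beta\ne\beta'$, their integer difference has an entry $\pm1$, so $\operatorname{agr}(I_\beta,I_{\beta'})=1/\ell$.

Let $f_x$ be the polynomial over $\mathbb F_Q$ of degree less than $p$ whose coefficients are the bits $[x_j=1]$. Let $C(x)$ be the concatenation of the blocks $I_{f_x(\theta)}$ for $\theta\in\mathbb F_Q$. Its length is $m=Q\ell^\nu$.

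To decode, represent a block $\omega$ of length $J=\ell^\nu$ by the vector with entries $([\omega_j=a]-1/\ell)/\sqrt J$. These vectors have norm less than one, and the inner product of two of them is their agreement minus $1/\ell$. The vectors of the $I_\beta$ are thus orthogonal. By Bessel's inequality, at most $4/\epsilon^2$ values of $\beta$ satisfy $\operatorname{agr}(I_\beta,\omega)\ge1/\ell+\epsilon/2$.

Collect these pairs $(\theta,\beta)$ over all blocks $\theta$ of $\sigma$. There are $n'\le4Q/\epsilon^2$ of them. If $x\in\operatorname{List}(\sigma)$, averaging shows that the graph of $f_x$ contains more than $\epsilon Q/2\ge\sqrt{pn'}$ of the pairs. Apply Fact 2 and discard the candidates that are not in the list. ∎

### 4.2 Constructing the MDP

Choose a rational $\epsilon\in(0,1/2)$ such that $\alpha=1/\ell+\epsilon$ satisfies

$$1-\gamma\alpha>\rho(1-\gamma),\tag{4}$$

and take $C$ from Lemma 2. Let $N$ be the least power of two with $N\ge m$. Let $\chi_1,\dots,\chi_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. For $z\in\{\pm1\}^N$ define $\lambda_i(z)=(\chi_i\cdot z/N)^2$. Orthogonality gives

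$$\lambda_i(z)\ge0,\qquad\sum_{i=1}^N\lambda_i(z)=1,\qquad\lambda_i(\chi_j)=[i=j].\tag{5}$$

These quadratic polynomials let small tables address the positions of a codeword. Sums of their powers measure closeness to a Hadamard row up to sign, as in Fourier-analytic linearity testing (Bellare *et al.* 1996).

**States.** A state has four parts:

- a mode, *choose*, *audit* or *stop*, stored in two bits, with the fourth pattern also meaning *stop*;
- $m$ registers $(z^r,c_r)\in\{\pm1\}^N\times\mathbb Z_\ell$, where $c_r$ is stored in $\lceil\log_2\ell\rceil$ bits and read modulo $\ell$;
- a string $Y$, long enough to hold one refutation for each member of any list;
- one bit for each gate of the circuit $\Gamma$ defined next.

The registers *display* $\sigma\in\mathbb Z_\ell^m$ with shift $j$ if $(z^r,c_r)=(\chi_{r+j},\sigma_{r+j})$ for all $r$, with indices taken cyclically in $\{1,\dots,m\}$. The NAND circuit $\Gamma$ reads the registers and $Y$. It accepts exactly when the registers display some $\sigma$ with some shift and $Y$ lists, in order, a refutation of each member of $\operatorname{List}(\sigma)$. By Lemma 2, it can be built in polynomial time.

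Let $\operatorname{viol}(\mathbf s)$ be the number of gates whose bit is not the NAND of its input bits, plus one if the output bit is $0$. This is a sum of terms on at most three bits each. If it vanishes, then $\Gamma$ accepts.

**Actions.** Rewards and transitions are as follows. Variables that are not mentioned keep their values.

| Mode | Action | Reward | Effect |
|---|---|---|---|
| stop | any | $0$ | none |
| choose | $a$ | $\gamma\big(1-\sum_i\lambda_i(z^1)^{d+1}\big)$ | every register becomes $(z^1,a)$; mode becomes stop |
| audit | $0$ | $1-\gamma\alpha-\operatorname{viol}(\mathbf s)$ | mode becomes stop |
| audit | $a\ne0$ | $0$ | none |

Each next-state bit depends only on the two mode bits, its own value, and at most one bit of $z^1$. The reward in choose mode has degree at most $2d+2$ in $z^1$, so it expands into $N^{O(d)}$ monomials.

**Basis.** Take the constant $1$ and all functions

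$$[\text{mode}=\text{stop}]\,[c_r=a]\prod_{j\in J}z^r_j,\qquad r\le m,\quad a\in\mathbb Z_\ell,\quad |J|\le2d.$$

They span the functions

$$v=w_0+[\text{mode}=\text{stop}]\sum_{r=1}^mg_r(z^r,c_r),\tag{6}$$

where each $g_r(\cdot,a)$ is an arbitrary polynomial of degree at most $2d$. The whole construction takes polynomial time and meets the stated scope bounds.

### 4.3 Bounding the residual

*Proof of Theorem 2.* Suppose first that $x$ has no refutation. Extend $C(x)$ to length $N$ by zeros. Let $v=1$ outside stop mode, and in stop mode let

$$v=\frac1m\sum_{r=1}^m\sum_{i=1}^N\lambda_i(z^r)^d\,[c_r=C(x)_i].$$

This function has the form (6), and $0\le v\le1$ by (5). We show that its residual $e$ lies in $[0,1-\gamma]$ at every state.

*Stop mode.* Here $e=(1-\gamma)v$, so the claim is immediate.

*Choose mode.* Write $\lambda_i=\lambda_i(z^1)$. The best successor has value

$$\mu=\max_a\sum_{i:\,C(x)_i=a}\lambda_i^d .$$

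By (5), $\sum_i\lambda_i^{d+1}\le\max_i\lambda_i^d\le\mu\le\sum_i\lambda_i^d$. Also $d\lambda^{d-1}(1-\lambda)\le1$ on $[0,1]$, because the left side is a binomial probability. Hence

$$0\le\mu-\sum_i\lambda_i^{d+1}\le\sum_i\lambda_i\cdot\lambda_i^{d-1}(1-\lambda_i)\le\frac1d\le\frac{1-\gamma}\gamma .$$

Since $e=1-\gamma-\gamma\big(\mu-\sum_i\lambda_i^{d+1}\big)$, the claim follows.

*Audit mode.* Every action $a\ne0$ has $v-B^av=1-\gamma$, so it suffices to show that $v-B^0v\ge0$. If $v'$ is the value of the successor under action $0$, then

$$v-B^0v=\operatorname{viol}(\mathbf s)+\gamma(\alpha-v').$$

This is positive when $\operatorname{viol}(\mathbf s)\ge1$. When $\operatorname{viol}(\mathbf s)=0$, the registers display a word $\sigma$ whose whole list is refuted, so $x\notin\operatorname{List}(\sigma)$. By (5), $v'$ is the agreement of $\sigma$ with the unextended word $C(x)$. Thus $v'\le\alpha$, as required.

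It follows from (2) that $E^*\le(1-\gamma)/2=\delta$.

Suppose now that every $x$ has a refutation. Let $v$ be any function of the form (6), with residual $e$. For $i\le m$ define

$$U(i,a)=w_0+\sum_rg_r(\chi_i,a),\qquad\sigma_i\in\arg\max_aU(i,a),\qquad\bar U=\frac1m\sum_{i=1}^mU(i,\sigma_i).$$

A choose state with $z^1=\chi_i$ has reward $0$ and residual $w_0-\gamma U(i,\sigma_i)$. Averaging over $i$ gives

$$\max e\ge w_0-\gamma\bar U.\tag{7}$$

Every member of $\operatorname{List}(\sigma)$ has a refutation. So for each shift $j$ there is an audit state that displays $\sigma$ with shift $j$ and has $\operatorname{viol}=0$. Its successor under action $0$ has value $w_0+\sum_rg_r(\chi_{r+j},\sigma_{r+j})$. The average of these values over the $m$ shifts is $\bar U$. Therefore

$$\min e\le w_0-(1-\gamma\alpha)-\gamma\bar U.\tag{8}$$

Subtracting (8) from (7) gives $\operatorname{sp}(e)\ge1-\gamma\alpha$. By (2) and (4), $E^*\ge(1-\gamma\alpha)/2>\rho\delta$. ∎

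## 5 Attaining the threshold

We now show that an NP oracle suffices at the factor $\rho^*$. Here $\ell$ and $\gamma$ may be part of the input, and no bound on scopes is needed.

**Theorem 3** There is a polynomial-time algorithm with an NP oracle that, for any basis containing the constant function, returns $\mathbf w$ with $E(\mathbf w)\le\rho^*E^*$. For an arbitrary basis it returns $\mathbf w$ with $E(\mathbf w)\le(2\rho^*-1)E^*$.

### 5.1 Generating constraints

The condition $e_{\mathbf w}\ge-\delta$ defines the polyhedron $K_\delta$. The condition $e_{\mathbf w}(\mathbf s)\le\delta$ is a disjunction over actions, and we relax it to linear constraints. The relaxation loses little because the action values of any solution lie in short intervals, which can be located without knowing $V^*$.

Fix a rational $\delta>0$ with $K_\delta\ne\emptyset$, and put $G=2\gamma\delta/(1-\gamma)$. For a state $\mathbf s$, define

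$$L_a=\min_{\mathbf w'\in K_\delta}q_{\mathbf w'}(\mathbf s,a),\qquad L=\max_aL_a .$$

These minima are finite by (1). Writing $y_+=\max(y,0)$, consider for each $\tau\ge L$ the constraint

$$v_{\mathbf w}(\mathbf s)\le\delta+\tau+\sum_a\big(q_{\mathbf w}(\mathbf s,a)-L_a\big)\Big(1-\frac{\tau-L_a}G\Big)_+ .\tag{9}$$

It is linear in $\mathbf w$. Let $\Theta(\mathbf s)$ consist of $L$ and those numbers $L_a+G$ that are at least $L$.

**Lemma 3** (a) If $E(\mathbf w)\le\delta$, then $\mathbf w$ satisfies (9) for all $\mathbf s$ and all $\tau\ge L$.

(b) If $\mathbf w\in K_\delta$ and $e_{\mathbf w}(\mathbf s)>(2\rho^*-1)\delta$, then $\mathbf w$ violates (9) for some $\tau\in\Theta(\mathbf s)$.

*Proof.* Write $q_a=q_{\mathbf w}(\mathbf s,a)$ and $\bar q=\max_aq_a$. In both parts $\mathbf w\in K_\delta$, so $q_a\ge L_a$.

(a) For every $\mathbf w'\in K_\delta$, (1) gives $v_{\mathbf w}\le v_{\mathbf w'}+2\delta/(1-\gamma)$. Applying $B^a$ and minimizing over $\mathbf w'$ gives $q_a\le L_a+G$.

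The convex function $y\mapsto(y-\tau)_+$ vanishes at $L_a$ and lies below its chord on $[L_a,L_a+G]$. So $(q_a-\tau)_+$ is at most the $a$th summand in (9). The claim now follows from

$$v_{\mathbf w}(\mathbf s)\le\delta+\bar q\le\delta+\tau+\sum_a(q_a-\tau)_+ .$$

(b) Put $t_a=(q_a-L_a)/G\ge0$ and $\tau_0=\bar q+(1-2/\ell)G\ge L$. Then $(\tau_0-L_a)/G\ge t_a+1-2/\ell$. At $\tau=\tau_0$, the $a$th summand in (9) is therefore at most

$$G\,t_a(2/\ell-t_a)_+\le G/\ell^2 .$$

Hence the right side of (9) is at most

$$\bar q+\delta+(1-1/\ell)G=\bar q+(2\rho^*-1)\delta<v_{\mathbf w}(\mathbf s).$$

As a function of $\tau\ge L$, that right side is continuous and piecewise linear. Its breakpoints lie in $\Theta(\mathbf s)$, and it increases after the last of them. Its minimum is thus attained in $\Theta(\mathbf s)$, and (9) is violated there too. ∎

### 5.2 Searching for the weights

We run the ellipsoid method so that each trial point is either accepted or cut off. This is the round-or-cut technique of Carr *et al.* (2000).

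**TEST($\delta$):** If $K_\delta$ is empty, fail. Otherwise let $P_\delta$ be the set of $\mathbf w\in K_\delta$ that satisfy (9) for all $\mathbf s$ and all $\tau\in\Theta(\mathbf s)$. Search for a point of $P_\delta$ using Fact 1, treating each trial point $\mathbf w$ as follows.

1. Ask the oracle for a violated constraint of $K_\delta$. If there is one, use it as the cut.
2. Otherwise ask for a state with $e_{\mathbf w}(\mathbf s)>(2\rho^*-1)\delta$. If there is none, stop and output $\mathbf w$.
3. Otherwise compute the numbers $L_a$ for this state by $\ell$ linear optimizations over $K_\delta$. Use the violated constraint from Lemma 3(b) as the cut.

If the search ends with a point of $P_\delta$, output it. If it reports that $P_\delta$ is empty, fail.

*Proof of Theorem 3.* By Fact 1(a), the numbers $L_a$ have polynomial bit length, uniformly in $\mathbf s$. The same is then true of all inequalities defining $P_\delta$. Until TEST stops, each answer it gives is a correct separation answer for $P_\delta$. So TEST runs in polynomial time with an NP oracle.

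By Lemma 3(a) and Lemma 1, TEST can fail only when $\delta<E^*$. By Step 2 and Lemma 3(b), any output satisfies

$$-\delta\le e_{\mathbf w}\le(2\rho^*-1)\delta.\tag{10}$$

To choose $\delta$, first solve the ALP. If $E^*=0$, then $V^*$ is representable and feasible. Every feasible function dominates $V^*$ by (1), so the ALP returns $V^*$. One oracle call checks whether the ALP solution, if there is one, has zero error. We may therefore assume that $E^*>0$.

Lemma 1 gives a computable integer $D$, of polynomial bit length, that bounds the numerator and denominator of $E^*$. Start with $\delta_-=0$ and $\delta_+=D$. Bisect using TEST, maintaining that $\delta_-<E^*$ and that TEST($\delta_+$) succeeds, until $\delta_+-\delta_-<D^{-2}$.

The interval $(\delta_-,\delta_+]$ now contains at most one rational with denominator at most $D$. If there is one, find it by continued fractions and run TEST on it as well. Either $\delta_+\le E^*$, or this rational is $E^*$ and its test succeeds. So the smallest $\delta$ at which TEST has succeeded is at most $E^*$.

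By (10), the output for this $\delta$ has error at most $(2\rho^*-1)E^*$. If the basis contains the constant function, subtract $(\rho^*-1)\delta/(1-\gamma)$ from $v_{\mathbf w}$. The residual then lies in $[-\rho^*\delta,\rho^*\delta]$. ∎

### 5.3 Observations

Suppose that a polynomial-time algorithm with an NP oracle achieved a rational factor $\rho<\rho^*$. One further oracle call, asking whether its output has error above $\rho\delta$, would decide the problem in Theorem 2. Thus, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, the best constant factor for bases containing the constant function is exactly $\rho^*$. For example, with two actions and $\gamma=0.9$ it is $5.5$.

The assumptions $\gamma>0$ and $\ell\ge2$ matter. If $\gamma=0$ or $\ell=1$, exact minimization is a linear program whose violated constraints an NP oracle can find. The reductions of Patrascu *et al.* (2002) use $\gamma=0$, so instances of that kind cannot be $\Sigma_2^p$-hard unless the polynomial hierarchy collapses.

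Two refinements remain open. For bases that do not span the constant function, our results place the threshold only between $\rho^*$ and $2\rho^*-1$. Also, the scope bound in Theorem 2 is independent of $\rho$ but grows with $1/(1-\gamma)$, and we do not know whether this growth is needed.
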